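# Partial Identifiability in Bounded Continuous Data With Measurement Error: Conditions for Linear Programs to Reach the Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Finkelstein, Adams, Saria and Shpitser (2021) showed that a linear program (LP) gives sharp bounds under measurement error in general instrumental variable (IV) models when every variable is discrete. They left continuous variables open. We extend their theorem, in its form with randomized instruments, to variables that are discrete, bounded and continuous, or mixed. The structural equations are arbitrary, and the target and finitely many constraints are expectations of continuous functions. Binning the variables and applying the discrete LP can exclude the truth. We give a different LP that describes the binned distributions exactly and is always valid. Under a Slater-type condition on the constraints, its bounds converge to the sharp bounds for the unbinned data in two settings. In the first, observed continuous variables other than instruments have no children, and the observed distribution needs no regularity. In the second, the graph is any general IV graph, the instruments have positive densities, and the observed distribution has a smooth conditional density and contains a positive fraction of uniform noise. For Lipschitz targets and constraints, the error is then at most proportional to the bin width. An example shows that the noise condition cannot be removed.

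## 1 INTRODUCTION

Many quantities that are recorded with error, such as income, blood pressure and symptom severity, are continuous. Methods for such data usually rely on error models strong enough to determine the target [Carroll et al., 2006]. Under weaker assumptions the data only confine the target to an interval. Bounds are **valid** if they contain that interval and **sharp** if they equal its endpoints.

For discrete data, Finkelstein et al. [2021] showed that sharp bounds solve an LP in a class of graphs they call **general IV models**. Their argument lists every function from the values of a variable's parents to the values of the variable. With a continuous parent there is no finite list, and they pose the continuous case as an open problem.

Binning raises two difficulties. First, the binned variables need not obey the original graph, so the bounds can be invalid. Second, a model that matches the bin probabilities need not match the observed distribution, so valid bounds need not become sharp as the bins shrink.

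In this work we address both, for bounded variables and randomized instruments, with a target and constraints given by expectations of continuous functions. In Section 4, we show that the binned distributions form a polytope, whose coordinates come from tracing each variable's inputs back through continuous values. This contains the discrete theorem as a special case. Our main results (Section 5) show that the resulting LP bounds converge to the sharp bounds, under a Slater-type condition described in Section 3. Theorem 1 covers continuous instruments, continuous true values and childless continuous measurements. Theorem 2 also covers observed continuous treatments and mediators, and gives a rate. It requires instruments with positive densities and a smooth observed distribution with a uniform noise component. In Section 6, we show that its conclusion can fail without the noise. All proofs are in the supplementary material.

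## 2 MEASUREMENT ERROR WITH CONTINUOUS VARIABLES

Let $\mathcal G$ be a directed acyclic graph on $\mathbf V=\mathbf A\cup\mathbf B$. The **instruments** $\mathbf A$ have no parents and are independent, with known law $\mu=\bigotimes_i\mu_i$. An unobserved variable $\Lambda$, which we leave out of $\mathbf V$, is a parent of every variable in $\mathbf B$. This is the randomized form of the general IV model, except that an instrument may have several children. We know the law $P$ of $\mathbf O=\mathbf A\cup\mathbf B_{\mathbf O}$, where $\mathbf B_{\mathbf O}\subseteq\mathbf B$. The rest of $\mathbf B$ holds the unobserved true values.

Each variable $v$ takes values in a nonempty disjoint union
$$\mathcal X_v=D_v\sqcup I_v,$$
where $D_v$ is a finite set of isolated points, called **categories**, and $I_v$ is empty or $[0,1]$. Let $\nu_v$ be counting measure on $D_v$ plus Lebesgue measure on $I_v$, normalized to have mass one. We call $v\in\mathbf B$ a **relay** if it has a child and $I_v\ne\emptyset$.

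A **structural model** consists of a random element $\Lambda$ independent of $\mathbf A$ and measurable equations $x_v=f_v(x_{Pa(v)},\Lambda)$ for $v\in\mathbf B$. A countable mixture of structural models is a structural model, since the mixture index can be placed in $\Lambda$.

Fix a finite list $\mathcal T$ of interventions that includes the empty one. An intervention may set variables in $\mathbf B$ to any values, and instruments to categories. Let $W=(\mathbf V(t))_{t\in\mathcal T}$ collect the factual values and potential outcomes. The **parameter of interest** is $\eta=\mathbb E[h(W)]$, where $h$ is continuous. This includes moments of true values and average treatment effects. When all variables are discrete, every $h$ is continuous.

## 3 ERROR ASSUMPTIONS

We impose finitely many **constraints** $\mathbb E[g_j(W)]\le0$ or $\mathbb E[g_j(W)]=0$, with each $g_j$ continuous. For a true value $X$, measurement $Y$ and treatment $T$, examples are:

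(C0) Bounded average error: $\mathbb E|X-Y|\le\epsilon$.

(C1) Little underreporting: $\mathbb E(X-Y)_+\le\epsilon$.

(C2) Unbiased measurement: $\mathbb E[X-Y]=0$.

(C3) Nearly Lipschitz response: $\mathbb E\big(|X(t)-X|-K|t-T|\big)_+\le\epsilon$.

The sharp bounds $\theta_L$ and $\theta_U$ are the infimum and supremum of $\eta$ over structural models that generate $P$ and satisfy the constraints.

**Definition 3.1 (Flexible constraints).** A set $J$ of constraints is **flexible** if there is $\delta>0$ with the following property. For every $c\in[-\delta,\delta]^J$, some structural model generates $P$ and satisfies all constraints after the right-hand side of each $j\in J$ is changed from $0$ to $c_j$.

For inequalities this is Slater's condition: some model that fits the data and all constraints satisfies those in $J$ strictly. For $J=\emptyset$ it says only that the assumptions are consistent with $P$. We say a constraint **involves a relay** if $g_j$ can change when the value of a relay $v$ moves within $I_v$.

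## 4 THE LP FORMULATION

At **level** $n\ge1$, the **cells** of $v$ are its categories and the $2^n$ dyadic subintervals of $I_v$, taken half-open except for the last. We write $[x]$ for the vector of cells containing $x$.

### 4.1 THE CLASSIC IV MODEL

Consider $A\to X\to Y$, with $A$ a fair coin and $X\in[0,1]$ unobserved. Let $X=2^{-n-1}A$ and $Y=\mathbb I(X>0)$, so that we observe $Y=A$. The discrete IV model applied to $(A,[X],Y)$ forces the two values of $A$ to produce different cells of $X$. It therefore concludes that $X$ lies in the first cell with probability at most $1/2$. The true probability is one.

The position of $X$ within its cell carries information about $A$. A valid LP must therefore index the response of $Y$ by $A$, and we now make this correction in general.

### 4.2 GENERAL IV MODELS

Given an intervention $t$ and values $x$ that agree with it, call $u$ **pinned** if $t$ sets $u$ or $x_u$ is a category.

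**Definition 4.1 (Context).** The **context** of $v\in\mathbf B$ is $\sigma_v(x,t)=\bigcup_{u\in Pa(v)}m_u$, where
$$m_u=\begin{cases}\{(u,x_u)\}&\text{if $u$ is pinned,}\\ \{(u,*)\}&\text{if $u$ is an unpinned instrument,}\\ \sigma_u(x,t)&\text{otherwise.}\end{cases}$$
Let $\Sigma_v$ be the finite set of possible contexts of $v$, and let $C(\sigma)$ be the set of instruments starred in $\sigma$.

In words, we walk backward from $v$ and record the pinned variables and instruments at which we stop. The context depends only on $t$, on which ancestors take categorical values, and on those values.

A **response type** $\tilde b$ assigns a cell of $v$ to each triple $(v,\sigma,z)$, where $v\in\mathbf B$, $\sigma\in\Sigma_v$, and $z$ is a vector of cells for $C(\sigma)$. Given $\tilde b$ and instrument cells $\alpha$, we compute a cell vector $\Phi_n(\alpha,\tilde b)$ for $W$, working in topological order under each $t$. A variable set by $t$ receives the cell of its assigned value. Any other instrument $i$ receives $\alpha_i$. Any other $v$ receives $\tilde b(v,\sigma,\alpha_{C(\sigma)})$, where $\sigma$ is its context. For a distribution $\psi$ on response types, put
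$$Q_\psi(w)=\sum_{\alpha,\tilde b}\mu(\alpha)\,\psi_{\tilde b}\,\mathbb I\big(\Phi_n(\alpha,\tilde b)=w\big).$$

**Proposition 1.** *At every level, the laws of $[W]$ that arise from structural models are exactly the laws $Q_\psi$.*

Write each equality constraint as two inequalities. Let $h^+(w)$ be the supremum of $h$ on the cell $w$, and let $h^-(w)$ and $g_j^-(w)$ be the corresponding infima. Define $\theta_U^n$ by the LP
$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_wh^+(w)Q_\psi(w)\\ \text{s.t.}\quad&\textstyle\psi\ge0,\quad\sum_{\tilde b}\psi_{\tilde b}=1,\\ &Q_\psi([\mathbf O]=o)=P([\mathbf O]=o)\quad\forall\,o,\\ &\textstyle\sum_wg_j^-(w)Q_\psi(w)\le0\quad\forall\,j.\end{aligned}\tag{1}$$
Define $\theta_L^n$ by minimizing $\sum_wh^-(w)Q_\psi(w)$ over the same set.

**Corollary 1.** *If the assumptions are consistent with $P$, then $\theta_L^n\le\theta_L^{n+1}\le\theta_L\le\theta_U\le\theta_U^{n+1}\le\theta_U^n$ for all $n$.*

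When every variable is discrete, contexts are parent configurations, and we recover Proposition 1 and Corollaries 1 and 2 of Finkelstein et al. [2021] for randomized instruments.

**Remark 1.** With discrete instruments, and with $\mathcal G$, $\mathcal T$ and the categories fixed, the size of (1) is polynomial in the number of bins $N=2^n$. For example, take $A\to T\to X\to Y$ with binary $A,T$, continuous $X,Y$, and interventions on $T$. Both $X$ and $Y$ have the value of $T$ as their context, so there are $4N^4$ response types. Applying the discrete method to the bins would use $4N^{N+2}$.

## 5 SHARPNESS

### 5.1 UNOBSERVED RELAYS

In many measurement error problems, the continuous variables in $\mathbf B$ that have effects are the unobserved true values. Our first main result covers these problems.

**Theorem 1.** *Suppose that no relay is observed and that the set of constraints involving relays is flexible. Then $\theta_L^n\to\theta_L$ and $\theta_U^n\to\theta_U$.*

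The instruments may be continuous, and $P$ need not have a density. The proof also gives a complete linear description of the model.

**Corollary 2.** *Suppose that no relay is observed. A law $P$ with instrument marginal $\mu$ is generated by a structural model if and only if, at every level, the law of $[\mathbf O]$ is the observed margin of some $Q_\psi$.*

### 5.2 OBSERVED RELAYS

The proof of Theorem 1 moves the values of relays slightly. If a relay is observed, this changes the observed distribution. Our second main result shows that the change can be cancelled exactly.

A **piece** of the observed sample space is obtained by choosing, for each observed variable, one category or its whole interval. Each piece is a closed cube. Let $\nu=\bigotimes_{v\in\mathbf B_{\mathbf O}}\nu_v$. We use two conditions:

(Smooth) Each $\mu_i$ has a positive density with respect to $\nu_i$. Given $\mathbf A$, the vector $\mathbf B_{\mathbf O}$ has a density $q$ with respect to $\nu$, and $q$ is $C^\infty$ on each piece.

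(Noise) $P=(1-\gamma)P_1+\gamma\,(\mu\otimes\nu)$ for some $\gamma\in(0,1)$ and some $P_1$ generated by a structural model. That model need not satisfy the constraints.

Let $\omega_n$ be the largest oscillation of $h$ or any $g_j$ on a level-$n$ cell. By uniform continuity, $\omega_n\to0$.

**Theorem 2.** *Suppose that (Smooth) and (Noise) hold and that the set of all constraints is flexible. Then, whichever variables in $\mathbf B$ are observed, there is a constant $K$ independent of $n$ such that*
$$0\le\theta_U^n-\theta_U\le K(\omega_n+2^{-n}),\qquad 0\le\theta_L-\theta_L^n\le K(\omega_n+2^{-n}).$$

The LP does not use $\gamma$, which may be arbitrarily small. For Lipschitz $h$ and $g_j$, the error is $O(2^{-n})$. This order is attained: for the mean of an observed uniform variable, $\theta_U^n-\theta_U=2^{-n-1}$. If the instruments are also discrete, Remark 1 shows that an LP of size polynomial in $1/\epsilon$ gives accuracy $\epsilon$.

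With only a density, a weaker form of optimality remains.

**Proposition 2.** *Suppose that the set of constraints involving relays is flexible. Suppose also that the observed relays have a conditional density with respect to the product of their measures $\nu_v$, given the other observed variables. Let $\lim\theta_L^n<\theta<\lim\theta_U^n$. Then there are structural models that satisfy the constraints, have $\eta=\theta$, and have observed laws converging to $P$ in total variation.*

Consider a confidence set built from an i.i.d. sample of fixed size, with coverage $1-\alpha$ under every structural model satisfying the constraints. The sample laws also converge in total variation. Hence, under $P$, the set contains each such $\theta$ with probability at least $1-\alpha$, as in Bahadur and Savage [1956].

## 6 EXAMPLE: A SMOOTH DISTRIBUTION WITHOUT NOISE

Take the graph with edges $A_1\to X\to Z$ and $A_2\to Y$. Let $A_1$ be uniform on $\{0,1,2\}$ and $A_2$ uniform on $\{0,1\}$. The variables $X,Y\in[0,1]$ are observed, and $Z\in\{0,1\}$ is not. There are no constraints, and
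$$\eta=\mathbb E[Z(A_1{=}0)-Z(A_1{=}1)].$$
Let $(Y_0,Y_1)$ have a $C^\infty$ density on $\mathbb R^2$ supported in the unit square, and put
$$X_0=X_1=\tfrac12(Y_0+Y_1),\qquad X_2=\tfrac12(1+Y_0-Y_1).\tag{2}$$
Let $P^*$ be the law of $(A_1,A_2,X_{A_1},Y_{A_2})$.

**Proposition 3.** *The law $P^*$ satisfies (Smooth) and has $\theta_L=\theta_U=0$, yet LP (1) returns $[-1,1]$ at every level. For every $\gamma\in(0,1)$, the sharp bounds at $(1-\gamma)P^*+\gamma(\mu\otimes\nu)$ are $[-1,1]$.*

So (Noise) cannot be dropped from Theorem 2, and Theorem 1 does not extend to observed relays. The gap is not specific to our LP. Any valid upper bound that is upper semicontinuous in total variation must be at least $1$ at $P^*$. This includes every infimum of valid bounds of the form $\int\phi\,dP$ with $\phi$ bounded.

## 7 RELATED WORK

The closest work is Finkelstein et al. [2021], which builds on the response functions of Balke and Pearl [1997]. Other work treats further graph classes by linear or polynomial programming [Sachs et al., 2023, Duarte et al., 2024], and Bellot [2026] gives a graphical criterion for linearity. These results concern discrete variables. Sachs et al. [2026] note that their complete constraints apply after coarsening a childless continuous variable. Proposition 1 allows the coarsened variable to have children, and Corollary 2 concerns the uncoarsened law. That coarsening a treatment can violate the exclusion restriction is well known [Kilbertus et al., 2020, Gabriel et al., 2024].

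For continuous variables, Kitagawa [2021] gives sharp bounds with a continuous outcome and a binary treatment and instrument. Gunsilius [2019] and Costa and Gunsilius [2026] study optimization over counterfactual paths and its numerical approximation. Tan et al. [2024] prove consistency of neural bounds for Lipschitz structural equations. Meza [2026] obtains outer bounds under imperfect measurement from Wasserstein neighborhoods. Our results differ in proving that finite LPs converge to the sharp bounds across the general IV class, under the conditions of Section 5, with unrestricted equations and unobserved true values.

Several ideas in the proofs come from elsewhere. Pearl [1995] observed that an outcome can recover the instrument from an invertible first stage. Gunsilius [2021] used this to prove that the classic IV model with a nonatomic treatment is untestable. Proposition 3 shows that in larger graphs an exclusion restriction through such a treatment can still determine the target. Hiding information in low-order digits appears in Shah and Peters [2020], and we combine it with a one-time pad. Our compactness argument uses exchangeable arrays as in the theory of graph limits [Diaconis and Janson, 2008], and resembles the convergence proof for inflation [Navascués and Wolfe, 2020]. Absorbing a small perturbation into uniform noise parallels the proof that very noisy quantum states are separable [Braunstein et al., 1999]. Example (2) adapts the sum-of-squares proof of the bound of Cirel'son [1980].

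## 8 DISCUSSION

We extended the LP approach to bounded continuous and mixed variables, and gave two sets of conditions under which it converges to the sharp bounds. These conditions are sufficient. We have not characterized all distributions at which a gap occurs.

Sharpness here is relative to all measurable structural equations. If the equations are known to be smooth, the bounds remain valid but may be conservative. Flexibility excludes almost-sure restrictions, such as (C1) with $\epsilon=0$, among the constraints required to be flexible. With continuous instruments, the LP can be exponentially large in the number of bins. Unbounded targets and estimation from finite samples are not treated here.

# SUPPLEMENTARY MATERIAL

We prove the statements about upper bounds. Those about lower bounds follow on replacing $h$ by $-h$. All norms are supremum norms.

## A PROOF OF PROPOSITION 1

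A **response model** consists of $\Lambda$ independent of $\mathbf A\sim\mu$ and variables
$$R_{v,\sigma}=r_{v,\sigma}(A_{C(\sigma)},\Lambda)\in\mathcal X_v,\qquad v\in\mathbf B,\ \sigma\in\Sigma_v,$$
with each $r_{v,\sigma}$ measurable. Under $t$, set variables take their assigned values, other instruments take the values $A_i$, and every other $v$ takes the value $R_{v,\sigma_v(x,t)}$. This defines $W=\Phi(\mathbf A,R)$. The map $\Phi$ is continuous: its domain splits into finitely many clopen sets, on each of which every output coordinate is a constant or a fixed input coordinate.

**Lemma 1.** *For every structural model there is a response model with the same $W$.*

*Proof.* Fix $v$ and $\sigma\in\Sigma_v$. Walk backward from $v$ along all edges, stopping at the variables named in $\sigma$, and let $H$ be the set of ancestors reached. Whenever $\sigma_v(x,t)=\sigma$, this is the walk of Definition 4.1. So each unnamed variable in $H$ is unpinned, lies in $\mathbf B$, and has all its parents in $H$.

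Define $r_{v,\sigma}(a,\lambda)$ by giving the named variables their values in $\sigma$, using $a_i$ for a starred instrument, and evaluating the structural equations on the rest of $H\cup\{v\}$. Suppose $t$ does not set $v$ and $v$ has context $\sigma$. Then $t$ sets neither the unnamed variables of $H$ nor the starred instruments. The structural model therefore computes $v$ by the same equations from the same inputs. ∎

The converse holds when relays reveal their inputs. Let $T_u$ be the finite set of values in $I_u$ that interventions assign to $u$.

**Lemma 2.** *Suppose each $R_{v,\sigma}$ is a measurable function of $(Z_{C(\sigma)},\Lambda)$, where $Z_i=\zeta_i(A_i,\Lambda)$ is measurable with values in a standard Borel space. Suppose each relay $u$ has a measurable map $d_u$ such that, almost surely, for all $\sigma\in\Sigma_u$,*
$$R_{u,\sigma}\in I_u\ \Longrightarrow\ R_{u,\sigma}\notin T_u\ \text{ and }\ d_u(R_{u,\sigma},\Lambda)=(\sigma,Z_{C(\sigma)}).$$
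*Then some structural model has almost surely the same $W$.*

*Proof.* The equation $f_v$ reads each parent $u$ as follows. If $x_u\in D_u\cup T_u$, it records $(u,x_u)$. Otherwise, if $u$ is an instrument, it records $(u,*)$ and $\zeta_u(x_u,\Lambda)$. Otherwise $u$ is a relay, and it records $d_u(x_u,\Lambda)$. If the records combine consistently into some $\sigma\in\Sigma_v$ and values $z$ for $C(\sigma)$, then $f_v$ evaluates the function defining $R_{v,\sigma}$ at $(z,\Lambda)$. If not, it returns a fixed value.

Under each $t$, induction along a topological order shows that the records are almost surely $\sigma_v(x,t)$ and the corresponding $Z_i$. So the two models agree. ∎

**Lemma 3.** *Fix a level and a distribution $\psi$. Let $Z_i=\zeta_i(A_i,U_i)$ be random cells, where the $U_i$ are independent uniform variables. Assume $Z_i=A_i$ when $A_i$ is a category, and that $Z_i$ is an interval cell otherwise. For each cell $c$ of $v\in\mathbf B$, let $\rho_{v,c}$ be the point mass at $c$ if $c$ is a category, and any nonatomic law on $I_v$ otherwise.*

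*Independently of $(\mathbf A,U)$, draw $\tilde b\sim\psi$, and then conditionally independent $Y_{v,\sigma,z}\sim\rho_{v,\tilde b(v,\sigma,z)}$. The response model $R_{v,\sigma}=Y_{v,\sigma,Z_{C(\sigma)}}$ has almost surely the same $W$ as a structural model. Given $(\mathbf A,U,\tilde b)$, the factual values of the $v\in\mathbf B$ are independent with laws $\rho_{v,c_v}$, where $c$ is the factual part of $\Phi_n(Z,\tilde b)$.*

*Proof.* Put $\Lambda=(U,\tilde b,Y)$. For each relay $u$, the finitely many $Y_{u,\sigma,z}$ that lie in $I_u$ are almost surely distinct and outside $T_u$. So $d_u$ can look up $(\sigma,z)$ in $\Lambda$, and Lemma 2 applies. The draws preserve each category and send interval cells to interval values. Hence the contexts agree with those used by $\Phi_n(Z,\tilde b)$, which gives the last claim. ∎

The **uniform realization** of $\psi$ is the case where $Z_i=[A_i]$ and $\rho_{v,c}$ is uniform on $c$. It satisfies $[W]=\Phi_n([\mathbf A],\tilde b)$.

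*Proof of Proposition 1.* The uniform realization shows that every $Q_\psi$ arises. By Lemma 1, it remains to show that in every response model the law of $[W]$ is some $Q_\psi$.

For each instrument $i$ and cell $c$, draw $\tilde A_i(c)$ from $\mu_i$ conditioned on $c$, using any point of $c$ if the cell is null. Take these draws independent of each other and of $\Lambda$. Define
$$\tilde b(v,\sigma,z)=\big[r_{v,\sigma}\big((\tilde A_i(z_i))_{i\in C(\sigma)},\Lambda\big)\big],\tag{3}$$
and let $\psi$ be the law of $\tilde b$. Independently draw $\alpha$ with the law of $[\mathbf A]$. Since $\mu$ is a product, $(\tilde A_i(\alpha_i))_i$ has law $\mu$, and it is independent of $\Lambda$. Running the response model on these instrument values gives $[W]=\Phi_n(\alpha,\tilde b)$, whose law is $Q_\psi$. ∎

*Proof of Corollary 1.* Any structural or response model that generates $P$ and satisfies the constraints yields a feasible $\psi$ with objective at least $\eta$. So $\theta_U\le\theta_U^n$. For monotonicity, realize a feasible point at level $n+1$ and apply Proposition 1 at level $n$. Coarsening preserves the match with $P$, cannot lower $h^+$, and cannot raise $g_j^-$. ∎

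## B PROOF OF THEOREM 1

An array $(S_k)_{k\in\mathbb N^d}$ is **separately exchangeable** if its law is unchanged when each of the $d$ indices is permuted by its own finite permutation. We use the following result [Hoover, 1979, Aldous, 1981; see Kallenberg, 2005, Chapter 7].

**Aldous–Hoover theorem.** *A separately exchangeable array with values in a standard Borel space has the same law as $\big(\varphi((\xi^H_{k_H})_{H\subseteq\{1,\dots,d\}})\big)_k$, for some Borel $\varphi$ and i.i.d. uniform variables $\xi^H_{k_H}$.*

**Lemma 4.** *The set of laws of $(\mathbf A,R)$ in response models is weakly compact.*

*Proof.* The sample space is compact and metrizable, so it suffices to prove closedness. Let such laws $Q_m$ converge to $Q$, and let $d$ be the number of instruments. If $d=0$, take $\Lambda=R\sim Q$. Assume $d\ge1$.

In the $m$th model, draw independent copies $A_i^1,A_i^2,\dots$ of each instrument, independent of $\Lambda$. Let $S_k$ be the value of $(\mathbf A,R)$ computed from $(A_1^{k_1},\dots,A_d^{k_d})$ and $\Lambda$. This array has three properties:

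1. It is separately exchangeable.
2. Its coordinate $A_i$ depends on $k$ only through $k_i$, and $R_{v,\sigma}$ only through $k_{C(\sigma)}$.
3. The pair $(A_i^1,A_i^2)$ has law $\mu_i\otimes\mu_i$.

The arrays lie in a compact metrizable space, so a subsequence converges in law. All three properties pass to the limit, whose entries have law $Q$. Represent the limit by the Aldous–Hoover theorem.

Suppose a coordinate $\varphi'$ of $\varphi$ depends on $k$ only through $k_C$. Compare two indices that agree exactly on $C$. They share the variables $\xi^H$ with $H\subseteq C$, which we denote by $y$, and their other variables $y',y''$ are independent. Thus $\varphi'(y,y')=\varphi'(y,y'')$ almost everywhere, and by Fubini's theorem $\varphi'$ is almost everywhere a function of $y$. For a single entry we may therefore write
$$A_i=\varphi_i(\xi^\emptyset,\xi^{\{i\}}),\qquad R_{v,\sigma}=\varphi_{v,\sigma}\big((\xi^H)_{H\subseteq C(\sigma)}\big).$$

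Given $\xi^\emptyset$, the variables $A_i^1,A_i^2$ are i.i.d. For any Borel set $E$, property 3 then gives
$$\operatorname{Var}\big(\Pr(A_i\in E\mid\xi^\emptyset)\big)=\Pr(A_i^1\in E,\,A_i^2\in E)-\mu_i(E)^2=0.$$
So $A_i$ is independent of $\xi^\emptyset$. Let $\chi_i(\xi^\emptyset,A_i,\cdot)$ be the conditional quantile function of $\xi^{\{i\}}$ given $(\xi^\emptyset,A_i)$.

Now take $\mathbf A\sim\mu$ and an independent vector $\Lambda=(\xi^\emptyset,(U_i)_i,(\xi^H)_{|H|\ge2})$ of i.i.d. uniform variables. Define $\xi^{\{i\}}=\chi_i(\xi^\emptyset,A_i,U_i)$. In both the old and new constructions, the pairs $(A_i,\xi^{\{i\}})$ are independent given $\xi^\emptyset$, with the same conditional laws. The remaining $\xi^H$ are independent of all of these. Hence $(\mathbf A,R)$ still has law $Q$, and $R_{v,\sigma}$ is now a function of $(A_{C(\sigma)},\Lambda)$. ∎

**Lemma 5.** *If (1) is feasible at every level, some response model generates $P$, satisfies the constraints, and has $\eta=\lim_n\theta_U^n$.*

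*Proof.* Let $M_n$ be the uniform realization of an optimal solution at level $n$. It has $|\eta-\theta_U^n|\le\omega_n$ and violates each constraint by at most $\omega_n$. Its observed law agrees with $P$ on all level-$n$ cells, so these laws converge weakly to $P$. By Lemma 4, a subsequence of the laws of $(\mathbf A,R)$ converges to that of a response model. Continuity of $\Phi$, $h$ and the $g_j$ gives the claim. ∎

**Lemma 6.** *For every response model and level $n$, there is a structural model whose outcome $W'$ can be coupled with $W$ as follows. Almost surely $[W']=[W]$, and the two differ only in interval values of relays. The factual part of $W'$ is obtained from that of $W$ by redrawing these values independently and uniformly within their cells.*

*Proof.* For each relay $u$, choose a Borel injection $e_u$ into $[0,1)$ from the set of pairs $(\sigma,a)$ with $\sigma\in\Sigma_u$ and $a\in\prod_{i\in C(\sigma)}\mathcal X_i$. This is a standard Borel space, so such an injection exists and has a Borel inverse on its Borel image. Add independent uniform variables $U_u$ to $\Lambda$. Whenever $R_{u,\sigma}$ lies in the interval cell with left endpoint $j2^{-n}$, replace it by
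$$R'_{u,\sigma}=2^{-n}\Big(j+\operatorname{frac}\big(e_u(\sigma,A_{C(\sigma)})+U_u\big)\Big).$$
Cells, and hence contexts, are unchanged. Given $\mathbf A$ and the original $\Lambda$, each replaced value is uniform on its cell, and values for different relays are independent. In particular they avoid $T_u$ almost surely. Finally, $\operatorname{frac}(2^nR'_{u,\sigma}-U_u)=e_u(\sigma,A_{C(\sigma)})$. So Lemma 2 applies with $Z_i=A_i$. ∎

**Lemma 7.** *Let $J$ be flexible with constant $\delta$. Suppose a structural model $M$ satisfies the constraints outside $J$ and violates those in $J$ by at most $\epsilon$. Then some mixture of $M$ with a structural model generating $P$ satisfies all constraints, and its value of $\eta$ is within $2\|h\|\epsilon/\delta$ of that of $M$.*

*Proof.* Assume $\epsilon>0$. For $j\in J$, let $e_j$ be $\mathbb E_M[g_j]$ for an equality, and its positive part for an inequality. Take the model supplied by flexibility for $c_j=-\delta e_j/\epsilon$, and give it weight $\tau=\epsilon/(\epsilon+\delta)$. Then $(1-\tau)e_j+\tau c_j=0$, and $\eta$ moves by at most $2\|h\|\tau$. ∎

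*Proof of Theorem 1.* Flexibility implies that the assumptions are consistent with $P$, so every LP is feasible. Apply Lemma 6 at level $n$ to the model of Lemma 5. No relay is observed, so the resulting structural model still generates $P$. Constraints that do not involve relays are unchanged. The other constraints and $\eta$ move by at most $\omega_n$. Lemma 7 gives
$$\theta_U\ge\lim_m\theta_U^m-\omega_n(1+2\|h\|/\delta).$$
Let $n\to\infty$ and use Corollary 1. ∎

*Proof of Corollary 2.* Necessity follows from Proposition 1. For sufficiency, apply Lemmas 5 and 6 with no constraints. ∎

*Proof of Proposition 2.* Repeat the construction in the proof of Theorem 1. Let $m$ be the product of the measures $\nu_v$ of the observed relays with the law of the other observed variables, and let $p=dP/dm$. After Lemma 6, the observed law has density $\mathbb E_m[p\mid\mathcal F_n]$. Here $\mathcal F_n$ is generated by the level-$n$ cells of the observed relays and the exact values of the other observed variables. These densities converge to $p$ in $L^1(m)$ by martingale convergence. Lemma 7 only mixes the observed law with $P$.

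We obtain structural models that satisfy the constraints, with observed laws tending to $P$ in total variation and with $\eta\to\lim\theta_U^n$. Do the same for the lower bound. For large $n$, a mixture of the two models has $\eta=\theta$. ∎

## C PROOF OF THEOREM 2

In this section, the **density** of a model is its conditional density of $\mathbf B_{\mathbf O}$ given $\mathbf A$, with respect to $\nu$. Let $q_n$ be the average of $q$ over level-$n$ cells with respect to $\mu\otimes\nu$. By Lemma 3, the uniform realization of any feasible $\psi$ has density $q_n$. The next lemma supplies the missing part $q-q_n$.

**Lemma 8.** *Suppose $P$ is generated by a structural model and satisfies (Smooth). There is $K_0>0$ such that, for every $n$, some structural model has density $1+2^n(q-q_n)/K_0$.*

*Proof. Step 1: expansion into products.* Let $\ell_m$ be the Legendre polynomial of degree $m$ shifted to $[0,1]$. We use the standard facts
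$$\ell_0=1,\qquad|\ell_m|\le1,\qquad|\ell_m'|\le m(m+1),$$
$$\int_0^1\ell_m\ell_{m'}=\frac{\mathbb I(m=m')}{2m+1},\qquad\big(x(1-x)\ell_m'\big)'=-m(m+1)\ell_m.$$
For $k\in\{0,1,\dots\}^{\mathbf O}$, let $S(k)=\{v:k_v>0\}$. If every $v\in S(k)$ ranges over its interval in the piece $\pi$, put
$$c_k(\pi)=\prod_{v\in S(k)}(2k_v+1)\int_\pi q(x)\prod_{v\in S(k)}\ell_{k_v}(x_v)\,dx.$$
Otherwise put $c_k(\pi)=0$, and read every term containing this factor as zero.

Integrate by parts repeatedly with the differential equation, in the coordinate with the largest $k_v$. The boundary terms vanish, so $\|c_k\|$ decays faster than any power of $\max_vk_v$. Writing $\pi(x)$ for the piece containing $x$, we obtain
$$q(x)=\sum_kc_k(\pi(x))\prod_{v\in S(k)}\ell_{k_v}(x_v),$$
with absolute and uniform convergence.

Since $\mu\otimes\nu$ is a product, $q_n$ is the same series with each $\ell_{k_v}$ replaced by its cell average. That average is bounded by one and is within $k_v(k_v+1)2^{-n}$ of $\ell_{k_v}$. For $v\in\mathbf B_{\mathbf O}$ it also integrates to zero. Replacing the factors one at a time gives
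$$2^n(q-q_n)(x)=\sum_{k\ne0}\sum_{u\in S(k)}k_u(k_u+1)\,c_k(\pi(x))\prod_{v\in S(k)}\phi_v^{k,u}(x_v).\tag{4}$$
Here $|\phi_v^{k,u}|\le1$, and $\int_0^1\phi_v^{k,u}=0$ when $v\in\mathbf B_{\mathbf O}$. These functions depend on $n$, but the coefficients do not.

*Step 2: a finite linear map.* At level one each interval has two cells, to which we give signs $s=\pm1$. For a signed vector $\psi$ on level-one response types and observed cells $z=(\alpha,z')$, define
$$(\Gamma\psi)(z)=\frac1{\nu(z')}\sum_{\tilde b}\psi_{\tilde b}\,\mathbb I\big(\text{the factual cells of $\mathbf B_{\mathbf O}$ in $\Phi_1(\alpha,\tilde b)$ are }z'\big).$$
For every $\alpha$,
$$\sum_{z'}\nu(z')(\Gamma\psi)(\alpha,z')=\sum_{\tilde b}\psi_{\tilde b}.\tag{5}$$
Let $\psi^\circ$ make the entries $\tilde b(v,\sigma,z)$ independent, with the cell probabilities of $\nu_v$. Then $\psi^\circ$ is strictly positive and $\Gamma\psi^\circ=1$. Fix a linear right inverse $\Gamma^-$ on the range of $\Gamma$. In finite dimensions there is $\kappa>0$ such that $|\Gamma^-y|\le\kappa\|y\|\psi^\circ$ entrywise, for all $y$ in this range.

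*Step 3: each coefficient lies in the range.* Fix $k\ne0$ with $c_k\ne0$, write $S=S(k)$, and put
$$y_k(z)=c_k(\pi(z))\prod_{v\in S}s(z_v).$$
For $\varepsilon\in\{\pm1\}^S$, let $\beta_v=\varepsilon_v\ell_{k_v}$ on $S$ and $\beta_v=0$ elsewhere. Take a response model generating $P$, and repeat construction (3) at level one with two changes:

- For an interval cell $c$, draw $\tilde A_i(c)$ from the density $1+s(c)\beta_i$ on all of $I_i$.
- Record an interval value $x$ of $v\in\mathbf B$ as the interval cell $c$ with probability $(1+s(c)\beta_v(x))/2$, independently across entries.

Neither change affects contexts. The model has conditional density $q(a,\cdot)$ for $\mu$-almost every $a$, and hence, by (Smooth), for $\bigotimes_i\nu_i$-almost every $a$. The resulting law $\psi^\varepsilon$ of $\tilde b$ therefore satisfies
$$(\Gamma\psi^\varepsilon)(z)=\int_{\pi(z)}q(x)\prod_v\big(1+s(z_v)\beta_v(x_v)\big)\,dx,$$
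where the product runs over the interval coordinates of $\pi(z)$. Multiplying by $\prod_{v\in S}\varepsilon_v$ and averaging over $\varepsilon$ leaves $y_k/\prod_{v\in S}(2k_v+1)$. So $y_k$ is in the range of $\Gamma$.

Flipping the sign of one coordinate in $S$ negates $y_k$, so $y_k$ has mean zero under $\bigotimes_{v\in\mathbf O}\nu_v$. By (5), the entries of $\Gamma^-y_k$ sum to zero. Hence
$$\psi^k=\psi^\circ+\frac{\Gamma^-y_k}{\kappa\|c_k\|}$$
is a probability vector, and $\Gamma\psi^k=1+y_k/(\kappa\|c_k\|)$.

*Step 4: return to continuous values.* Fix $u\in S$. Put $\phi_v=\phi_v^{k,u}$ on $S$ and $\phi_v=0$ elsewhere. Apply Lemma 3 to $\psi^k$ with these choices:

- An interval value $a$ of instrument $i$ is sent to the interval cell $c$ with probability $(1+s(c)\phi_i(a))/2$.
- For an interval cell $c$, the law $\rho_{v,c}$ has density $1+s(c)\phi_v$ on $I_v$. This is a probability density because $|\phi_v|\le1$ and $\int\phi_v=0$.

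The density at $x$ of the resulting structural model is
$$\sum_{z:\,\pi(z)=\pi(x)}(\Gamma\psi^k)(z)\prod_v\frac{1+s(z_v)\phi_v(x_v)}2=1+\frac{c_k(\pi(x))}{\kappa\|c_k\|}\prod_{v\in S}\phi_v(x_v),$$
where the first product again runs over the interval coordinates of the piece.

Let
$$K_0=\kappa\sum_{k\ne0}\sum_{u\in S(k)}k_u(k_u+1)\|c_k\|,$$
which is finite by Step 1 and independent of $n$. Mix the models just built with weights $\kappa k_u(k_u+1)\|c_k\|/K_0$. By (4), the mixture has the required density. If the sum defining $K_0$ is zero, then $q=q_n$, and we use $K_0=1$ and independent variables with laws $\nu_v$. ∎

*Proof of Theorem 2.* By (Noise), $P$ is a mixture of laws generated by structural models, so Lemma 8 applies. Put $\tau=K_02^{-n}/\gamma$, and first suppose $\tau\le1$. Mix three structural models:

1. With weight $1-\tau$, the uniform realization of an optimal solution of (1). Its density is $q_n$.
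2. With weight $\tau(1-\gamma)$, the uniform realization of a $\psi$ that matches $P_1$ on level-$n$ cells, which exists by Proposition 1. Its density is $(q_n-\gamma)/(1-\gamma)$.
3. With weight $\tau\gamma$, the model of Lemma 8.

The mixture has density
$$(1-\tau)q_n+\tau(q_n-\gamma)+\tau\gamma+(q-q_n)=q,$$
so it generates $P$ exactly. It has $\eta\ge\theta_U^n-\omega_n-2\|h\|\tau$, and it violates each constraint by at most $\omega_n+2\tau\max_j\|g_j\|$. Lemma 7, with $J$ the set of all constraints, removes the violations while still generating $P$. This gives $\theta_U\ge\theta_U^n-K(\omega_n+2^{-n})$ with $K$ independent of $n$. Enlarging $K$ covers the finitely many $n$ with $\tau>1$. Corollary 1 gives $\theta_U\le\theta_U^n$. ∎

## D PROOF OF PROPOSITION 3

Each pair $(X_a,Y_b)$ in (2) is an invertible affine image of $(Y_0,Y_1)$, so (Smooth) holds. Taking $\Lambda=(Y_0,Y_1)$ and $Z=0$ gives a structural model generating $P^*$.

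Now take any structural model generating $P^*$, and write $X_a=f_X(a,\Lambda)$ and $Y_b=f_Y(b,\Lambda)$. The law of each pair $(X_a,Y_b)$ is fixed by $P^*$. For $a\in\{0,1\}$, consider
$$\Delta_a=(2X_a-Y_0-Y_1)^2+(2X_2-1-Y_0+Y_1)^2.$$
The terms in $Y_0Y_1$ cancel, and every remaining term depends on a single pair $(X_{a'},Y_b)$. So $\mathbb E[\Delta_a]$ is determined by $P^*$, and it is zero by (2). Hence $X_0=X_1=(Y_0+Y_1)/2$ almost surely. It follows that $f_Z(X_0,\Lambda)=f_Z(X_1,\Lambda)$ almost surely, and $\eta=0$.

In the LP, $X$ is never pinned, so the contexts of $Z$ are $\{(A_1,a)\}$ for $a=0,1,2$. Starting from any feasible $\psi$, we may overwrite these three entries of each response type without changing the observed margin. The LP therefore returns $[-1,1]$ at every level, for every observed law generated by a structural model.

Finally, $(1-\gamma)P^*+\gamma(\mu\otimes\nu)$ is such a law and satisfies (Smooth) and (Noise). By Theorem 2, its sharp bounds are $[-1,1]$. ∎
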